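# Exact Algorithms and Conditional Factorial Lower Bounds for Vehicle Routing with Stochastic Demand and Duration Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic vehicle routing with $N$ customers can be solved in $2^{O(N)}$ time by dynamic programming over subsets. We study whether this remains possible when demands are independent random variables. When deliveries cannot be split and recourse is by detour to the depot, it does not: unless FPT = W[1], there is no exact algorithm with running time $2^{o(N\log N)}$ times a pseudopolynomial factor, even for one vehicle and symmetric travel times. When deliveries can be split and each demand ranges over an interval of positive integers, we solve the problem with hard duration limits in $(2R+3)^N$ times pseudopolynomial time, for every fixed bound $R$ on the recourse actions per tour. We also show that a single-exponential algorithm for $R=3$ with unsplit deliveries, optimal restocking, non-interval supports, or a probabilistic duration limit would find $k$-cliques in $\nu$-vertex graphs in time $\nu^{O(k/\log k)}$.

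## 1 Introduction

In the vehicle routing problem with stochastic demand (VRPSD), tours are fixed before demands are known, and a vehicle that runs short returns to the depot. Erera et al. (2010) added the requirement that every tour finish within a time limit for every demand realization. They called this problem the VRPSD-DC. For a splittable and a non-splittable recourse policy, they showed how to check a given tour by solving an adversarial problem. They then searched for good tours heuristically.

This leaves open how hard it is to find the best tours. NP-hardness does not separate the problem from deterministic routing, so we ask a finer question. In deterministic routing, a partial tour is summarized by its set of customers, its last customer, and a few numbers. This summary reduces $N!$ orders to about $2^N$ states, and it underlies the labeling algorithms used in column generation. With stochastic demand, the natural summary includes a whole function of the on-board inventory, which can depend on the entire order. Is enumeration of orders then unavoidable?

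We give three results. All running times allow a pseudopolynomial factor.

First, under non-splittable recourse, enumeration is optimal up to a constant in the exponent unless FPT = W[1] (Theorem 1). This holds for one vehicle, symmetric travel times and interval supports, with or without a duration limit. It applies to all algorithms, not only to dynamic programs.

Second, under splittable recourse with positive interval demands, the VRPSD-DC has a single-exponential algorithm when the number of recourse actions per tour is bounded (Theorem 2). We show that a worst case of the adversary has a certificate that can be checked in one simultaneous sweep through the segments between its recourse actions. Thus the policy for which Erera et al. found the faster feasibility test is the one that is harder to optimize.

Third, bounding the number of recourse actions does not help in four neighboring models, unless cliques can be found much faster than is now known (Theorem 3). These models include optimal restocking with asymmetric travel times, and probabilistic duration limits. Three random customers suffice in each case.

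Section 2 reviews related work, and Section 3 defines the problem. Sections 4, 5 and 6 prove the three results. Section 7 discusses their limits.

## 2 Related Literature

The relevant work falls into three groups:

1. exact methods for stochastic routing;
2. complexity and approximation results for stochastic routing;
3. superexponential lower bounds for other problems.

Exact methods are based on the integer L-shaped method (Laporte et al. 2002) or on column generation (Florio et al. 2020). Many recent ones use the optimal restocking policy of Yee and Golden (1980) and Yang et al. (2000). Florio et al. (2021) treat duration limits that must hold with a given probability. Single-route instances remain computationally difficult; see Legault et al. (2025). We know of no earlier single-exponential bound for the hard-limit model of Erera et al. (2010).

Fukasawa and Gunter (2023) and Ota and Fukasawa (2025) prove NP-hardness results for pricing routes with stochastic demands. Such results are compatible with $2^{O(N)}$ algorithms, and we know of no earlier superexponential running-time lower bound for the VRPSD. Gupta et al. (2012) and Zhao and Xiao (2026) give constant-factor approximations without duration limits. The summation by parts in Section 5 also appears in the latter paper, for expected costs.

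Lokshtanov et al. (2018) introduced $k\times k$ Clique as a source of $2^{\Omega(k\log k)}$ lower bounds. Cygan et al. (2017) proved such a bound for subgraph isomorphism, and we borrow their device of guessing the multiplicities in a solution so that only a permutation remains to be found. Both papers assume the Exponential Time Hypothesis, which recently announced algorithms have put in doubt; see the discussion in Jansen (2026). None of our results uses that hypothesis. Like Molter (2026), we work from FPT $\neq$ W[1]. The link we use between that assumption and satisfiability is standard (Chen et al. 2005).

## 3 The Vehicle Routing Problem with Stochastic Demand and Duration Constraints

There are a depot $0$ and $N$ customers. Travel times $l(u,v)$ are nonnegative integers that satisfy the triangle inequality and need not be symmetric. Write $\rho_v=l(v,0)+l(0,v)$. Vehicles have capacity $Q$ and leave the depot full.

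Demands $d(v)$ are independent integers with $1\le\underline d(v)\le d(v)\le\bar d(v)<Q$, observed on arrival. The demands have *interval supports* if every value between the bounds has positive probability.

A tour is a sequence of customers. A *failure* occurs at $v$ if $d(v)$ exceeds the inventory on arrival.

**Definition 1 (Recourse policies).** At a failure at $v$, the vehicle makes a round trip of length $\rho_v$ to refill. Under $\mathcal P^S$ it first delivers what it has. Under $\mathcal P^{NS}$ it delivers all of $d(v)$ after refilling. Optimal restocking, $\mathcal P^{OR}$, extends $\mathcal P^S$ by allowing a refill at the depot between any two consecutive customers, chosen to minimize expected duration.

Given $m$ and $D$, the VRPSD-DC asks for a partition of the customers into at most $m$ tours of minimum total expected duration, such that no tour can last longer than $D$. The case $m=N$ is the formulation of Erera et al. (2010). Their computational study restricts the fleet through a penalty.

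We write $|\mathcal I|$ for the length of an instance with $Q$, $D$ and travel times in unary and probabilities as binary fractions. A tour can be evaluated in time $|\mathcal I|^{O(1)}$ by a recursion over inventory and, where needed, elapsed time. Given the best tour on every subset, the best partition can be found in time $3^N|\mathcal I|^{O(1)}$. Hence every problem in this paper can be solved in time $N!\,|\mathcal I|^{O(1)}$.

We use two familiar facts.

**Observation 1.** *Under $\mathcal P^S$, serving a total demand $S\ge1$ causes $\lceil S/Q\rceil-1$ failures. The probability of a failure at a customer therefore depends only on the set of its predecessors, and can be computed by convolution.*

In particular, without a duration limit, the recursion of Held and Karp (1962) applies to $\mathcal P^S$.

**Observation 2.** *For every realization, $\mathcal P^{NS}$ cuts a tour into the minimum possible number of consecutive groups of total demand at most $Q$.*

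Indeed, by induction, its $r$-th group ends no earlier than the $r$-th group of any other such cut. We call these groups *loads*.

## 4 Non-splittable Recourse

We encode satisfiability of a CNF formula with $n$ variables and any number of clauses using $O(n/\log n)$ customers. The order of the customers represents an assignment. The expected duration contains one term per clause, and a clause's term is largest when the clause is not satisfied.

### 4.1 A summation identity

Define functions $\psi_r$ on the integers by $\psi_0(0)=1$, $\psi_0(y)=0$ for $y\ne0$, and
$$\psi_{r+1}(y)=\psi_r(1-y)-\psi_r(-y).$$
By induction, $\psi_r$ vanishes outside $[-r,r]$ and $|\psi_r|\le2^r$. For $r\ge1$ its values sum to zero.

**Lemma 1.** *Let $r\ge1$, and let $p$ be constant on $[u-r,u+r]$. For all integers $\xi$ and $t$,*
$$\sum_{y>-\xi-t}p(y)\,\psi_r(y-u)=p(u)\,\psi_{r-1}(\xi+t+u).$$

*Proof.* Put $s=\xi+t+u$. The left side equals $p(u)\sum_{y\ge1-s}[\psi_{r-1}(1-y)-\psi_{r-1}(-y)]$, which telescopes to $p(u)\psi_{r-1}(s)$. $\square$

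### 4.2 The instance

Take a formula with $n\ge2$ variables and clauses $1,\dots,\mu$. Set $w=\lceil\frac12\log_2n\rceil$, $\sigma=2^w$ and $K=\lceil n/w\rceil$. Divide the variables into $K$ blocks of size at most $w$. Label the assignments of each block $1,\dots,\sigma$, with repetitions if necessary.

The *profile* of an assignment $(x_1,\dots,x_K)$ is the multiset $\{x_i+x_{i+1}:1\le i\le K\}$, where $x_{K+1}=0$. We build one instance for each multiset $\Pi$ of $K$ integers in $[1,2\sigma]$. There are at most $(K+1)^{2\sigma}=2^{o(n)}$ such multisets. Set
$$\kappa=2K+1,\quad M=4K\sigma+1,\quad Z=\kappa M(\mu+1),\quad \Delta=10Z,\quad Q=10\Delta .$$

There are $N=4K+5$ customers, arranged in ordered groups.

- For $j=0,\dots,K$, there is a *gate* $(g_j,h_j)$. Here $d(h_j)=6\Delta$ and $d(g_j)=2\Delta+\xi_j$, with $\xi_j$ random on $[-Z,Z]$.
- For each $\tau\in\Pi$, there is a *shift*, a pair of customers with demands $1$ and $\kappa\tau-1$. All shifts together have demand at most $Z$.
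- There is a final triple $(e,z,h)$. Here $d(z)=1$, $d(h)=5\Delta+1$, and $d(e)$ is random on $[1,4\Delta]$.

The variable $\xi_0$ is uniform. For $j\ge1$, the probability of $\xi_j=y$ is proportional to a weight $\omega_j(u)$, where $u$ is the unique integer with $|y-\kappa u|\le K$. We set $\omega_j(u)=1$ if $u=\pm Mc-x$ for some clause $c$ and some assignment $x\in[1,\sigma]$ of block $j$ that satisfies $c$. Otherwise $\omega_j(u)=\mu+1$.

For $1\le2\Delta-y\le4\Delta$, set
$$\Pr[d(e)=2\Delta-y]=\frac1{4\Delta}-\theta\sum_{c=1}^{\mu}\psi_K(y-\kappa Mc),\qquad \theta=\frac{2^{-K-1}}{4\Delta}.\tag{1}$$
The summands have disjoint supports within $[1,Z]$, and each sums to zero. So (1) is a distribution with all probabilities positive, and all demands have interval supports.

Travel times are symmetric:

- Consecutive members of a group are at distance 8.
- The second member of a pair is at distance 12 from the first member of every other group, except $g_0$.
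- The depot is at distance 15 from $z$.
- All remaining distances are 16.

The triangle inequality holds because all distances lie in $[8,16]$.

Call a tour *regular* if it visits $(g_0,h_0)$, then the other gates and the shifts in any order, and then $(e,z,h)$, traversing each group in its given order. All regular tours have the same planned length $L_0$. Put $C_0=L_0+32(K+1)$.

**Lemma 2.** *A regular tour has exactly $K+1$ failures in every realization. Its expected duration is $C_0-2\Pr[\text{failure at }z]<C_0$. Every other tour through all customers has expected duration at least $C_0$.*

*Proof.* Consider a regular tour. After a gate, call the vehicle *live* if its current load consists of both customers of that gate, and *dead* if it consists of the second alone. The size of the load is then $8\Delta+\xi$ or $6\Delta$, where $\xi$ is the gate's variable. The vehicle is live after gate 0. In either state, the shifts that follow cause no failure.

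Let $t$ be the shift demand before the next gate, and let $\xi'$ be that gate's variable. If the vehicle is live and $\xi+t+\xi'>0$, the first customer of the gate fails, the second fits, and the vehicle stays live. In every other case the first fits, the second fails, and the vehicle is dead. So each of the $K$ gates after gate 0 causes one failure.

The final triple is reached with a load of size $y\ge6\Delta$. Its total demand exceeds $5\Delta$ and is at most $Q$, so it causes exactly one failure. This failure is at $z$ exactly when $d(e)=Q-y$, which has positive probability. A failure costs 30 at $z$ and 32 elsewhere. This proves the claims about regular tours.

Every tour has at least $K+1$ failures, since $K+2$ customers have demand above $Q/2$. Suppose its path through the customers uses every edge of length 8 and otherwise only edges of length 12. The ends of the path must be $g_0$ and $h$, so the tour is regular or the reverse of a regular tour. In the reverse, $z$ comes second and never fails, so the duration is at least $C_0$.

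Any other path is longer by at least 4. Such a tour saves at most 1 on a depot edge and at most 2 by failing at $z$. $\square$

### 4.3 Evaluating a regular tour

Fix a regular tour, and let $j(1),\dots,j(K)$ be its gates after gate 0, in order. For $0\le i\le K$, let $\kappa\tau_i$ be the shift demand between the $i$-th gate and the next gate or the final triple. Define
$$x_K=\tau_K,\qquad x_{i-1}=\tau_{i-1}-x_i,\qquad u_i^c=(-1)^{K-i}Mc-x_i .$$
Then $|x_i|\le2K\sigma<M/2$ and $u_{i-1}^c=-u_i^c-\tau_{i-1}$. Each interval $[\kappa u_i^c-K,\kappa u_i^c+K]$ lies within $[-Z,Z]$.

**Proposition 1.** *There is a number $\theta'>0$, the same for all regular tours, such that*
$$\Pr[\text{failure at }z]=\frac1{4\Delta}-\theta'\sum_{c=1}^{\mu}\prod_{i=1}^K\omega_{j(i)}(u_i^c).\tag{2}$$

*Proof.* A dead vehicle stays dead, and by (1) it fails at $z$ with probability $1/(4\Delta)$. Let $1/(4\Delta)+f_i(\xi)$ be the probability of failing at $z$ for a vehicle that is live after the $i$-th gate with variable $\xi$. Let $p_i$ be the distribution of $\xi_{j(i)}$. By (1) and the proof of Lemma 2,
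$$f_K(\xi)=-\theta\sum_c\psi_K(\xi-\kappa u_K^c),\qquad f_{i-1}(\xi)=\sum_{y>-\xi-\kappa\tau_{i-1}}p_i(y)f_i(y).$$
Each $p_i$ is constant on $[\kappa u_i^c-K,\kappa u_i^c+K]$. Lemma 1 and backward induction therefore give
$$f_i(\xi)=-\theta\sum_c\psi_i(\xi-\kappa u_i^c)\prod_{r>i}p_r(\kappa u_r^c).$$
Averaging $f_0$ over the uniform variable $\xi_0$ gives (2). The number $\theta'$ is $\theta/(2Z+1)$ divided by the product of the normalizing constants of $\xi_1,\dots,\xi_K$. It does not depend on their order. $\square$

**Theorem 1.** *Consider the problem under $\mathcal P^{NS}$ with one vehicle, symmetric travel times and interval supports, with or without a duration limit. If it can be solved in time $2^{o(N\log N)}|\mathcal I|^{O(1)}$, then satisfiability of CNF formulas with $n$ variables and $\mu$ clauses can be decided in time $2^{o(n)}\mu^{O(1)}$, and FPT = W[1].*

As is customary, the rate of convergence in $o(\cdot)$ is taken to be computable.

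*Proof.* If a duration limit is wanted, take $D=C_0$, which every regular tour meets. By Lemma 2 and Proposition 1, an optimal tour is regular and minimizes the sum in (2). We claim that the formula is satisfiable exactly when, for some $\Pi$, this minimum is less than $(\mu+1)^K$.

Suppose $(x_1,\dots,x_K)$ satisfies the formula, and let $\Pi$ be its profile. Visit the gates in their natural order, and put the shift $x_i+x_{i+1}$ after gate $i$ for each $i\ge1$. The numbers $x_1,\dots,x_K$ defined by this tour are the given ones. Every product in (2) then has a factor 1, so the sum is at most $\mu(\mu+1)^{K-1}$.

Conversely, suppose the sum is less than $(\mu+1)^K$. Then for each clause $c$, some $\omega_{j(i)}(u_i^c)$ equals 1. An integer has only one representation $Mc'-x$ with $c'$ an integer and $|x|<M/2$. Hence $x_i$ is an assignment of block $j(i)$ that satisfies $c$. Give each block $j(i)$ the assignment $x_i$ if $x_i\in[1,\sigma]$, and any assignment otherwise. This satisfies the formula.

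There are $2^{o(n)}$ instances, each of size $(n\mu)^{O(1)}$ and with $N\log N=O(n)$. This proves the first conclusion.

Finally, the existence of a $k$-clique in a $\nu$-vertex graph is expressed by a formula with $k\lceil\log_2\nu\rceil$ variables and $O(k^2\nu^2)$ clauses. The variables name $k$ vertices, and each clause excludes one pair of names that is not an edge. Once $\nu$ exceeds a computable function of $k$, we have $2^{o(k\log\nu)}\le\nu$. Smaller graphs are handled by enumeration. So Clique is fixed-parameter tractable. $\square$

## 5 Splittable Recourse

We now consider $\mathcal P^S$ with interval supports. By Observation 1, expected duration poses no difficulty. The task is to verify the duration limit without storing the order of the tour.

### 5.1 A certificate for the adversarial problem

Fix a tour $1,\dots,n$. Let $S_j$, $\underline S_j$ and $\bar S_j$ be the sums of the first $j$ demands, lower bounds and upper bounds. The *count vector* of a realization is given by $k_0=0$ and $k_j=\lceil S_j/Q\rceil-1$.

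Put $\rho_0=\rho_{n+1}=0$ and $\delta_j=\rho_j-\rho_{j+1}$, so that $\sum_{j=0}^n\delta_j=0$. The recourse time of a realization is
$$\phi(k)=\sum_{j=1}^n\rho_j(k_j-k_{j-1})=\sum_{j=0}^n\delta_jk_j .$$

**Lemma 3.** *Let $k$ be an integer vector with $k_0=0$. Put $\mathrm{lo}_0=\mathrm{hi}_0=0$, and $\mathrm{lo}_j=k_jQ+1$, $\mathrm{hi}_j=(k_j+1)Q$ for $j\ge1$. Then $k$ is a count vector if and only if, for all $0\le i<j\le n$,*
$$\mathrm{lo}_i+\underline S_j-\underline S_i\le \mathrm{hi}_j\qquad\text{and}\qquad \mathrm{lo}_j\le \mathrm{hi}_i+\bar S_j-\bar S_i.\tag{3}$$

*Proof.* A realization has count vector $k$ exactly when $\mathrm{lo}_j\le S_j\le\mathrm{hi}_j$ for all $j$. So (3) is necessary.

For sufficiency, let $F_i(j)=\mathrm{lo}_i+\underline S_j-\underline S_i$ for $j\ge i$, and $F_i(j)=\mathrm{lo}_i+\bar S_j-\bar S_i$ for $j\le i$. Put $S_j=\max_iF_i(j)$. By (3), $\mathrm{lo}_j\le S_j\le\mathrm{hi}_j$. The $j$-th increment of every $F_i$ lies in $[\underline d(j),\bar d(j)]$, so the same holds for their maximum. $\square$

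Cut the tour into consecutive nonempty *segments*, numbered from 0. Let $k^*_j$ be the number of the segment containing $j$, with $k_0^*=0$, and define
$$\alpha_j=(k_j^*+1)Q-\underline S_j,\qquad \beta_j=(k^*_j+1)Q-\bar S_j .$$
The digraph $\mathcal G(k^*)$ has nodes $0,\dots,n$. For distinct $i,j\ge1$, it has

- the arc $(i,j)$ if $\alpha_j\le\alpha_i$ and $\beta_j\le\beta_i$;
- the arc $(0,j)$ if $\alpha_j<Q$;
- the arc $(j,0)$ if $\beta_j\ge0$.

A vector is *routable* if it is the net outflow of a nonnegative flow. A node set is *closed* if no arc leaves it. By the theorem of Gale (1957), a vector $w$ is routable exactly when its entries sum to zero and $w(X)\le0$ for every closed set $X$. If $w$ is integral, the flow can be taken integral. The next result is a form of the duality between closures and flows (Picard 1976).

**Proposition 2.** *If $\delta$ is routable in $\mathcal G(k^*)$, then no realization has recourse time above $\phi(k^*)$. If $k^*$ is the count vector of a worst realization, then $\delta$ is routable.*

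*Proof.* Take a realization with count vector $k$, and let $y=k-k^*$. For $j\ge1$ we have $y_j=\lceil u_j/Q\rceil$, where
$$u_j=(S_j-\underline S_j)-\alpha_j=(S_j-\bar S_j)-\beta_j .$$
The sequence $S_j-\underline S_j$ is nonnegative and nondecreasing. The sequence $S_j-\bar S_j$ is nonpositive and nonincreasing. Using the first when $i<j$ and the second when $i>j$, we get $y_i\le y_j$ on every arc $(i,j)$, including those at node 0. If a flow $f$ routes $\delta$, then
$$\phi(k)-\phi(k^*)=\sum_{(i,j)}f_{ij}(y_i-y_j)\le0 .$$

Now let $k^*$ be a worst count vector and let $X$ be closed. Put $k_j=k_j^*+\mathbf 1_X(j)-\mathbf 1_X(0)$. We check that $k$ satisfies (3), as $k^*$ does.

The first inequality can fail only if $i\in X$ and $j\notin X$. For $i=0$, failure means $\alpha_j<Q$. For $i\ge1$, it means $\alpha_j\le\alpha_i$, which implies $\beta_j\le\beta_i$. Either way the arc $(i,j)$ would leave $X$.

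The second inequality can fail only if $j\in X$ and $i\notin X$. For $i=0$, failure means $\beta_j\ge0$. For $i\ge1$, it means $\beta_i\le\beta_j$, which implies $\alpha_i\le\alpha_j$. Either way the arc $(j,i)$ would leave $X$.

So $k$ is a count vector, and $\delta(X)=\phi(k)-\phi(k^*)\le0$. $\square$

### 5.2 Sweeping the segments

If $j$ and $j+1$ lie in one segment, then $(j,j+1)$ is an arc, which we call a *chain arc*. A *sweep* is an ordered partition of positions into *stages* with two properties. Each stage has at most one position from each segment, and the positions of each segment appear in increasing order.

**Lemma 4.** *If $\delta$ is routable in $\mathcal G(k^*)$, then for some sweep it is routed by an integer flow that uses only chain arcs, arcs within a stage, and arcs at node 0. No arc carries more than $\sum_j\rho_j$.*

*Proof.* Take an integer flow routing $\delta$, and set aside its part on the arcs at node 0. It suffices to prove the following claim and apply it to the rest of the flow.

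*Let $Y\subseteq\{1,\dots,n\}$ meet each segment in an interval, and let the integer vector $w$ be routable within $Y$. Then, for some sweep of $Y$, $w$ can be routed integrally on chain arcs and arcs within stages.*

We use induction on $|Y|$. If $Y$ has at most one position per segment, a single stage suffices. Otherwise $Y$ contains a chain arc $(q,p)$. The value $\alpha$ never increases along an arc of $Y$, and $\alpha_p<\alpha_q$ because $\underline d(p)\ge1$. So some closed subset of $Y$ contains $p$ but not $q$. Among these subsets, choose $X$ to maximize $w(X)$, and put $\lambda=-w(X)\ge0$.

Send $\lambda$ units along $(q,p)$. The vector $w'$ that remains to be routed has $w'_q=w_q-\lambda$ and $w'_p=w_p+\lambda$. It sums to zero on $X$ and on $Y\setminus X$. We verify Gale's condition on each part.

- Let $T$ be closed within $X$. Then $T$ is closed in $Y$. If $p\notin T$, then $w'(T)=w(T)\le0$. If $p\in T$, then $w(T)\le w(X)$ by the choice of $X$, so $w'(T)\le0$.
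- Let $T$ be closed within $Y\setminus X$. Then $T\cup X$ is closed in $Y$. If $q\notin T$, the choice of $X$ gives $w'(T)=w(T)\le0$. If $q\in T$, then $w'(T)=w(T\cup X)\le0$.

Since $X$ is closed under chain arcs, it contains a final part of each interval of $Y$. Apply the induction hypothesis to both parts, and place the stages of $Y\setminus X$ before those of $X$. This proves the claim.

Finally, cancel directed cycles. Every arc then carries at most the total supply, which is at most $\sum_j\rho_j$. $\square$

**Theorem 2.** *Consider the VRPSD-DC under $\mathcal P^S$ with interval supports, $\underline d\ge1$ and any fleet bound. Given $R\ge1$, an optimal solution among those whose tours never need more than $R$ recourse actions can be found in time $(2R+3)^N|\mathcal I|^{O(R)}$.*

*Proof.* It suffices to find the best feasible tour on each customer set whose upper bounds sum to at most $(R+1)Q$. Enumerate the ordered partitions of such a set into at most $R+1$ segments, together with the first customer of each segment. This determines $\phi(k^*)$, which is the sum of $\rho$ over the first customers of segments $1,2,\dots$.

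We build the orders of all segments together. A state records

- the set of processed customers;
- for each unfinished segment, its next customer and the flow on the chain arc entering that customer;
- the planned travel time counted so far, an integer in $[0,D]$.

Initially no customer is processed, the flows are zero, and only the arc leaving the depot has been counted.

A transition picks a nonempty set of unfinished segments and processes their next customers as one stage. For each of these customers, it chooses a successor among the remaining customers of the segment, and a flow in $[0,ND]$ on the chain arc to that successor. If no customer remains, the successor is the first customer of the next segment, or the depot, and the flow is zero. The travel times to the successors are added to the count.

For a customer $j$ in the stage, the predecessors in the tour are the earlier segments and the processed part of its own segment. The state therefore determines $\alpha_j$, $\beta_j$ and the probability of a failure at $j$. The successor determines $\delta_j$. We allow the transition if the amounts
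$$\delta_j+(\text{chain flow into }j)-(\text{chain flow out of }j)$$
can be routed among the nodes of the stage and node 0, with node 0 absorbing the balance. This is a network flow problem. The transition costs the added travel time plus the expected recourse time at its customers.

A state with all customers processed is accepted if its travel time plus $\phi(k^*)$ is at most $D$.

An accepted sequence of transitions describes a tour and a flow routing $\delta$. The tour is feasible by Proposition 2, and the cost of the sequence is its expected duration. Conversely, take a feasible tour and cut it according to a worst realization. Proposition 2 and Lemma 4 give an accepted sequence. The bound on the flows holds because $\rho_j\le D$ on a feasible tour. So a shortest path through the states gives the best tour.

Each customer is either absent, or belongs to one of $R+1$ segments and is processed or not. This gives $(2R+3)^N$ possibilities over all customer sets. The remaining data of a state and a transition have $|\mathcal I|^{O(R)}$ possibilities. $\square$

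If every customer has $\rho_v>D/(R+2)$, the restriction to $R$ recourse actions excludes no feasible tour. Indeed, the planned length of a tour is itself at least $\min_v\rho_v$.

## 6 Tours with Three Recourse Actions

The instances of Theorem 1 have many recourse actions. One might therefore hope that Theorem 2 extends to other models when $R$ is small. We now show what such an extension would imply for Clique.

### 6.1 An ordering problem

An instance of *Sum Avoidance* consists of integers $a_1,\dots,a_K\ge2$ with sum $A$, integers $b_1,\dots,b_K>A$ with sum $B$, and a set $H$ of integers in $(A,A+B]$. We require two further properties:

- $H$ contains no sum of $b$'s alone;
- the sum of any subcollection of the $2K$ numbers determines how many terms it has.

For given orders of the two lists, write $s_i=a_1+\dots+a_i$ and $t_j=b_1+\dots+b_j$. The question is whether the lists can be ordered so that $s_i+t_j\notin H$ for all $1\le i,j\le K$.

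**Lemma 5.** *Let $4\le k\le\nu$. From a $\nu$-vertex graph one can construct, in time $\nu^{O(\sqrt k)}$, a family of Sum Avoidance instances with $K=O(k\log\nu/\log k)$ and numbers at most $\nu^{O(1)}$. The graph has a $k$-clique exactly when some instance has a solution.*

*Proof.* Let $\sigma=\lceil\sqrt k\rceil$, $g=\lceil\log_\sigma(\nu+1)\rceil$ and $K=kg$. Write the vertices $1,\dots,\nu$ with $g$ digits in base $\sigma$. A sequence of vertices $x_1,\dots,x_k$, with $x_0=0$, has $K$ *increments* $(x_{i,p}-x_{i-1,p})\sigma^p$, one for each $i$ and each digit position $p$. When they are listed by increasing $i$, the first $ig$ of them sum to $x_i$.

There are fewer than $2\sigma g$ possible increments, and each nonzero one occurs at most $k$ times. So we can enumerate $(k+1)^{2\sigma g}=\nu^{O(\sqrt k)}$ candidates for the multiset of increments.

Put $U=2K\sigma^g$ and $U'=(K+1)U$. For each member $\epsilon$ of a candidate, create the numbers $a=U+\epsilon$ and $b=U'(U+\epsilon)$. A sum of $p$ numbers of the first kind and $q$ of the second has the form $(pU+x)+U'(qU+y)$ with $|x|,|y|<U/2$. Its value determines $p,q,x,y$.

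Let $H$ consist of the values of this form in $(A,A+B]$, with $p=ig$, $q=jg$ and $1\le i,j\le k$, that violate the following condition: $x$ and $y$ are vertices, equal if $i=j$ and adjacent if $i\ne j$. No member of $H$ is a multiple of $U'$, so both required properties hold.

Any solution yields a clique. Conversely, a clique yields a solution for its own multiset of increments. $\square$

### 6.2 Unsplit deliveries and optimal restocking

Given a Sum Avoidance instance, put $W=4B^2$ and $Q=3(A+W)$. Create customers with demands $a_i$ and $b_j$, and three *large* customers $v_1,v_2,v_3$ with demands $Q-Y_1$, $Q-Y_2$, $Q-Y_3$. Here $Y_1$ is uniform on $[1,A-1]$. Both $Y_2$ and $Y_3$ have the distribution
$$G(y)=\Pr[Y_2<y]=\frac{y-A+\frac12\mathbf 1_H(y)}{W},\qquad A\le y\le A+W .$$
Since $G$ is strictly increasing, supports are intervals. Each large demand exceeds $2Q/3$.

Call a tour *standard* if it is $v_1,a_K,\dots,a_1,v_2,b_1,\dots,b_K,v_3$ for some orders of the two lists. A standard tour needs at least three loads. It needs at most four, because $Y_2\ge A$. Let $\pi$ be the probability that it needs four.

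**Lemma 6.** *Every standard tour has $\pi<1/W$. There is a number $\pi_0$, computable in polynomial time, such that $\pi\ge\pi_0$, with equality exactly when the orders solve Sum Avoidance.*

*Proof.* Let $i^*$ be the least $i$ with $A-s_i\le Y_1$. Let $j^*$ be the least $j\ge0$ with $B-t_j\le Y_3$. Three loads suffice exactly when $s_{i^*}+t_{j^*}\le Y_2$, and this always holds if $j^*=0$. Hence
$$W\pi=\mathbf E\big[(s_{i^*}+t_{j^*}-A)\mathbf 1_{\{j^*\ge1\}}\big]+\tfrac12\Pr[s_{i^*}+t_{j^*}\in H].\tag{4}$$

For $1\le i,j\le K$ we have
$$\Pr[i^*\ge i]=\frac{A-s_{i-1}-1}{A-1},\qquad \Pr[j^*\ge j]=\frac{B-t_{j-1}-A}{W}.$$
The second formula uses the fact that $H$ contains no sum of $b$'s. Thus every pair $(i,j)\in[1,K]^2$ has positive probability, and
$$\mathbf E\,s_{i^*}=\frac{\sum_ia_is_i-A}{A-1},\qquad \mathbf E\,t_{j^*}=\frac{\sum_jb_jt_j-AB}{W},\qquad\Pr[j^*\ge1]=\frac{B-A}W .$$
Now $2\sum_ia_is_i=A^2+\sum_ia_i^2$ for every order, and similarly for the $b$'s. Since $i^*$ and $j^*$ are independent, the first term of (4) does not depend on the orders. Call it $W\pi_0$. The second term vanishes exactly for solutions.

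Finally, $\pi\le\Pr[j^*\ge1]\,G(A+B)\le B(B+1)/W^2<1/W$. $\square$

**Proposition 3.** *Place $v_1$ and the $a$'s at one location, and all other customers at a second. Let these locations and the depot be at mutual distance 1. Under $\mathcal P^{NS}$, for any fleet bound, the optimal expected duration is $7+2\min\pi$.*

*Proof.* The total duration is twice the number of loads plus the number of moves between the two locations. A standard tour therefore costs $7+2\pi<8$ in expectation.

A solution with two or more moves costs at least 8. So does a solution with no move, since each location then needs two loads. A solution with one move can be concatenated into a single tour that starts at the first location, reversing one tour if necessary. By Observation 2, this does not increase the number of loads.

Consider such a tour. If it uses three loads, each contains one large customer. If some $a$ precedes $v_1$, this is impossible when $Y_1=1$. If some $b$ does not lie between $v_2$ and $v_3$, it is impossible when the one of these two that is nearer in the tour has demand $Q-A$. Both events have probability at least $1/W$, which exceeds $\pi$.

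The remaining tours are standard, up to exchanging the identical customers $v_2$ and $v_3$. $\square$

For optimal restocking, form a digraph on the customers with all arcs of the types
$$v_1\to a,\quad a\to a,\quad a\to v_2,\quad v_2\to b,\quad b\to b,\quad b\to v_3 .$$
These arcs have travel time 1. So do all trips from the depot, all trips from $v_3$ to a customer, and all trips to the depot except that $l(v_3,0)=0$. All other travel times are 2. The triangle inequality holds.

**Proposition 4.** *With these travel times, under $\mathcal P^{OR}$ and for any fleet bound, the optimal expected duration is $N+2+\min\pi$.*

*Proof.* Several tours can be run as one with refills between them, so consider a single tour. Call a step between consecutive customers *long* if it passes through the depot or is not an arc. The duration is $N+X$, where $X$ counts 1 for each long step, 1 for a failure at $v_3$, and 2 for any other failure.

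On a standard tour, refill just before any deterministic customer that does not fit, and otherwise proceed. The first refill occurs before one of the $a$'s, and $v_2$ then fits. The second occurs before one of the $b$'s or at $v_3$. A third occurs, at $v_3$, exactly when four loads are needed. Thus $\mathbf EX=2+\pi$.

On any tour, total demand exceeds $2Q$, so $X\ge2$. If $X=2$, then every long step is a refill and only $v_3$ can fail. Cut the tour at the refills, treating a failure at $v_3$ as a cut before $v_3$. Since every step out of $v_3$ is long, this gives a *valid cut*: three directed paths, each of demand at most $Q$. Hence
$$\mathbf EX\ge2+\Pr[\text{no valid cut exists}].$$

If no realization has a valid cut, we are done. Otherwise fix one. Each of its paths contains one large customer. Listed in the order $v_1,v_2,v_3$, the paths form a standard tour $\mathcal T$. An arc from the end of one path to the start of another can only lead to the next path in this list. So every arc of the original tour also joins consecutive customers of $\mathcal T$.

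Every valid cut of the original tour is therefore a cut of $\mathcal T$ into three loads. This gives $\mathbf EX\ge2+\pi(\mathcal T)$. $\square$

### 6.3 Other duration constraints

**Proposition 5.** *Under $\mathcal P^S$, Sum Avoidance reduces in pseudopolynomial time to each of the following questions, with one vehicle, symmetric travel times, three random demands and at most three failures:*

1. *With arbitrary supports, does some tour always meet the limit $D$?*
2. *With interval supports and a given $\eta$, does some tour exceed $D$ with probability at most $\eta$?*

*Proof.* Put $\Gamma=2K+1$, $Z=\Gamma(A+B)+2K$ and $Q=2Z+3$. Call $\Gamma u+r$, with $0\le r<\Gamma$, *good* if $u\notin H$ and $u$ is a sum of exactly $r$ of the $2K$ numbers. Place customers at five points of a line.

- At each of 0 and 12, there is one customer of demand 1 and one with demand uniform on $[Q-Z-1,Q-1]$.
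- At 3, there are customers of demands $\Gamma a_i$, and $K$ *probes* of demand 1.
- At 9, there are customers of demands $\Gamma b_j$, and $K$ more probes.
- At 6, there is a customer $v$ with demand uniform on $\{Q+1-y:2\le y\le Z,\ y\text{ not good}\}$. This set contains $Q-1$.

The depot is at distance 6 from each point. Each probe lies at the end of its own spur of length 1. A failure costs 14 at a probe and 12 elsewhere. Set $D=62+4K$.

The largest total demand lies in $(3Q,4Q]$, so on every tour the largest number of failures is three. A tour that traverses the line monotonically has planned length $24+4K$. Any other tour is longer by at least 3 and can exceed $D$. On a monotone tour, points 3 and 9 each have at most one failure. Such a tour exceeds $D$ exactly when it has three failures, two of them at probes.

Number the probes and the other customers on each side outward from $v$. Suppose that $p(i)$ of the $a$-customers lie between probe $i$ at point 3 and $v$. Define $q(j)$ likewise at point 9. The deterministic demand from the one probe to the other, inclusive, is
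$$y_{ij}=\Gamma\,(s_{p(i)}+t_{q(j)})+i+j .$$
By Observation 1, both probes can fail only if $d(v)=Q+1-y_{ij}$. This is possible exactly when $y_{ij}$ is not good. In that case the demand at the first endpoint can be chosen so that the earlier probe receives unit number $Q+1$. The later probe then fails too, and total demand $Q$ at the last endpoint causes a third failure.

So a monotone tour is feasible exactly when every $y_{ij}$ is good. This requires $p(i)-i=j-q(j)$ for all $i,j$. Since $p(K),q(K)\le K$, the common value is zero. Feasibility thus means that $p(i)=i$, $q(j)=j$ and $s_i+t_j\notin H$ throughout. This proves part 1.

For part 2, let $\eta=(Z+1)^{-3}/3$. With probability $\eta$, draw $d(v)$ instead uniformly from $[Q+1-Z,Q-1]$. A tour that was feasible now exceeds $D$ with probability at most $\eta$. Any other tour does so with probability at least $(1-\eta)(Z+1)^{-3}>\eta$. $\square$

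**Theorem 3.** *Consider any one of the following problems, restricted to instances with three random demands:*

1. *$\mathcal P^{NS}$ with two customer locations, symmetric travel times, interval supports and any fleet bound, with or without a hard duration limit;*
2. *$\mathcal P^{OR}$ with asymmetric travel times, interval supports, any fleet bound and no duration limit;*
3. *either problem of Proposition 5.*

*If it can be solved in time $2^{O(N)}|\mathcal I|^{O(1)}$, then $k$-Clique in $\nu$-vertex graphs can be solved in time $\nu^{O(k/\log k)}$. If it can be solved in time $2^{o(N\log N)}|\mathcal I|^{O(1)}$, then $k$-Clique in graphs with $k^2$ vertices, and hence $k\times k$ Clique, can be solved in time $2^{o(k\log k)}$. Both statements remain true if tours are limited to three recourse actions.*

*Proof.* Combine Lemma 5 with Lemma 6 and Propositions 3–5. This gives $\nu^{O(\sqrt k)}$ instances of size $\nu^{O(1)}$, each with $N=O(k\log\nu/\log k)$. For $\nu=k^2$ we have $N=O(k)$.

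The optimal or feasible tours in these reductions use at most three recourse actions. In problem 1, every standard tour meets the limit $D=9$. $\square$

## 7 Conclusion

The recourse policy affects the time needed for exact optimization. With unsplit deliveries, the single-vehicle problem has no $2^{o(N\log N)}|\mathcal I|^{O(1)}$ algorithm unless FPT = W[1]. With split deliveries, positive interval demands and a bounded number of recourse actions, hard duration limits can be enforced in single-exponential time. Doing the same for a probabilistic limit would give a $\nu^{o(k)}$ algorithm for $k$-Clique.

The lower bounds concern exact solutions and use specially constructed distributions. They do not rule out fast approximation, or better algorithms for Poisson or uniform demands. For an unrestricted fleet, and for optimal restocking, we have only the Clique-based bounds of Theorem 3. It also remains open whether the splittable problem with interval supports has a single-exponential algorithm when the number of recourse actions is unbounded.
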